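\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}

\title[The Cost of a Third Monarch Factor]{The Cost of a Third Monarch Factor: Closedness, Doubly Exponential Weights, and Tikhonov Rates}
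\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yoshizawa \cite{Yos} proved that quartic Tikhonov regularization of the Monarch least-squares problem is consistent as the penalty $\mu$ tends to zero, and asked whether a border-rank phenomenon occurs. With two factors it does not, and the optimal value converges at rate $O(\mu)$. We determine how badly this can fail for three factors $PXPYPZ$, each with $r$ diagonal blocks of size $m$, where $P$ is a Monarch permutation (one of minimal gauge dimension). For $2\le m\le r$, the set of products is closed exactly when the square of the transfer matrix of $P$ has no entry above $1$.

Our main result is a lower bound. For every large $m$ and every multiple $r$ of $m$, we construct a Monarch permutation and a target with integer entries in $[-m,m]$ which is a limit of products, but which can be approximated to error $\eps\le m^{-C}$ only by factors of norm at least $\eps^{-2^{crm^2}}$. Here $c,C>0$ are absolute constants. As $\eps\to0$, the bound is optimal up to the value of $c$. In the classical case $r=m$ it holds for every Monarch permutation, so a third factor changes the worst-case Tikhonov rate from $\mu$ to $\mu^{2^{-\Theta(m^3)}}$. For this target, gradient flow started at a point of polynomial norm needs doubly exponential time to reach error $m^{-C}$, with or without the penalty.
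\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The regularization theory of Yoshizawa}
Let $B\subset\R^{n\times n}$ be the algebra of block-diagonal matrices for a partition $\lambda=(n_1,\dots,n_r)$ of $n$, and let $P$ be a permutation matrix. The Monarch matrices of Dao et al.\ \cite{Dao}, in the generality of \cite{Yos}, are the products $\Phi(L,R)=PLPR$ with $L,R\in B$. Yoshizawa organizes their geometry around the \emph{transfer matrix} $a$, where $a_{ij}$ counts the indices that $P$ moves from block $i$ to block $j$. The gauge freedom of $\Phi$ has dimension $\sum a_{ij}^2$, and the minimizers of this sum are called \emph{Monarch permutations}.

The last part of \cite{Yos} adds the penalty $\mu(\|L\|_F^4+\|R\|_F^4)$ to $\|A-\Phi(L,R)\|_F^2$. The penalized gradient flow converges, and the penalized minimum $v_\mu$ tends to the unpenalized infimum $v_0$ as $\mu\to0$ \cite[Theorems 17.2 and 17.4]{Yos}. No rate is given for this limit. The analysis allows for a border case, in which the image of $\Phi$ is not closed and the minimizers escape to infinity. Whether this case occurs is left open \cite[\S16.5]{Yos}.

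\subsection{Products of three factors}
The proofs of those two theorems apply to any polynomial parametrization. We ask how much more the Monarch structure gives. With two factors it gives closedness and a linear rate, for elementary reasons (Proposition~\ref{prop:two}). The next case is
\[
\Psi(w)=PXPYPZ,\qquad w=(X,Y,Z)\in B^3,\qquad \|w\|^2=\|X\|_F^2+\|Y\|_F^2+\|Z\|_F^2 .
\]
For $m$ blocks of size $m$ and the perfect shuffle $P$, this is, up to a fixed permutation of columns, the class $\mathcal M\mathcal M^*$ of \cite{Dao}: a Monarch matrix times a transposed Monarch matrix. For $\mu\ge0$ put
\[
f_A^\mu(w)=\|A-\Psi(w)\|_F^2+\mu\big(\|X\|_F^4+\|Y\|_F^4+\|Z\|_F^4\big),\qquad v_\mu(A)=\inf_w f_A^\mu(w).
\]
The \emph{regularization exponent} $\alpha(P)$ is the supremum of the $\alpha\in[0,1]$ such that $v_\mu(A)-v_0(A)=O(\mu^\alpha)$ as $\mu\to0$ for every $A$. The implied constant may depend on $A$.

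\subsection{Border phenomena and orders of approximation}
Best approximations can fail to exist for tensor rank \cite{dSL} and for matrix factorizations with prescribed supports \cite{LRG1,LRG2}. They do exist for chainable butterfly architectures \cite{LZRG}. Criteria for divergence of gradient flow are given in \cite{Lau}.

The speed at which the factors must grow is measured by the \emph{order of approximation}. Lehmkuhl and Lickteig \cite{LL} bounded this order exponentially for tensor rank, and B\"urgisser \cite{Bur} did so for arithmetic circuits. Ganesh, Koiran and Oliveira \cite{GKO} recently obtained polynomial bounds for special classes of tensors, and growth rates for particular tensors are computed in \cite{Prec}. We know of no earlier superpolynomial lower bound for Monarch products. We show that for three factors the order can be exponential in the full number of parameters.

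The construction uses four known ideas. These are repeated squaring, as in the extremal examples for the effective Nullstellensatz \cite{Kol}; von Staudt's encoding of arithmetic by incidences (see \cite{Mnev}); recovery of the factors by simultaneous diagonalization \cite{Dao}; and Strassen's degeneration of one $s\times s$ matrix product into $\Omega(s^2)$ independent scalar products \cite{Str}.

Two difficulties remain. First, the blocks are dense, and a target of accuracy $\eps$ can directly prescribe a zero entry only to accuracy $\eps$, which would stop a squaring chain at once. We overcome this by forcing one common large scale on the middle factor, so that the constraints sharpen as the factors grow. Second, for $r=m$ there are only $3m$ blocks, yet we need $\Omega(m^3)$ consecutive squarings. We therefore pass a single chain $\Omega(m^2)$ times through the same blocks.

\subsection{Summary of results}
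In the following list there are $r$ blocks of size $m$.

\emph{Closedness and upper bounds} (Sections~\ref{sec:three} and \ref{sec:upper}):
\begin{enumerate}[label=(\roman*)]
\item (Theorem~\ref{thm:closed}) For $2\le m\le r$ and a Monarch permutation $P$, the image of $\Psi$ is closed if and only if $a^2$ is a $0/1$ matrix. In particular it is never closed for $r=m\ge2$.
\item (Proposition~\ref{prop:upper}) For every $P$, $\alpha(P)\ge2^{-O(rm^2)}$.
\end{enumerate}

\emph{The lower bound}, for large $m$ and $r$ a multiple of $m$ (Sections~\ref{sec:system}--\ref{sec:impl}):
\begin{enumerate}[resume,label=(\roman*)]
\item (Theorem~\ref{thm:main}) For some Monarch permutation, and for all of them if $r=m$, there is an explicit integer target in the closure of the image for which error $\eps\le m^{-C}$ requires $\|w\|\ge\eps^{-2^{crm^2}}$.
\item (Corollary~\ref{cor:rate}) For these permutations $\alpha(P)=2^{-\Theta(rm^2)}$. If $r\ge m^2$, another Monarch permutation for the same partition has $\alpha(P)=1$.
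\item (Corollary~\ref{cor:flow}) The bound limits the speed of every gradient trajectory for this target. Doubly exponential weights are also needed for near-optimal approximation throughout a ball of targets of inverse polynomial radius.
\end{enumerate}

\section{Preliminaries: two factors}

We first record the two-factor case. It follows from the block decoupling behind the projection algorithms of \cite{Dao,LRG1} and the boundedness argument of \cite{BRTW}, and we claim no novelty for it.

\begin{proposition}\label{prop:two}
For every $\lambda$ and $P$, the image of $\Phi$ is closed. For every target, the two-factor problem has $v_\mu-v_0=O(\mu)$, and every trajectory of its unpenalized gradient flow converges.
\end{proposition}

\begin{proof}
The $(j,i)$ block of $LPR$ is $L_{ji}R_{ji}$, where $L_{ji}$ consists of $a_{ij}$ columns of $L_j$ and $R_{ji}$ of $a_{ij}$ rows of $R_i$. Each column of $L$ and each row of $R$ is used exactly once. So the image is a product of the closed sets $\{\operatorname{rank}\le a_{ij}\}$. The infimum $v_0$ is therefore attained, and evaluating the penalized cost at a minimizer gives $v_\mu-v_0=O(\mu)$.

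The unpenalized flow decouples over the pairs $(F,G)=(L_{ji},R_{ji})$. It reads $\dot F=2EG^\top$, $\dot G=2F^\top E$, where $E$ is the residual block. Thus $\Delta=F^\top F-GG^\top$ is constant. Since $FG$ is bounded and $\|F^\top F\|_F^2=\|FG\|_F^2+\langle F^\top F,\Delta\rangle$, both $F$ and $G$ are bounded. Bounded trajectories of an analytic gradient flow converge to critical points \cite{Loj}.
\end{proof}

\section{Three factors and the transfer matrix}\label{sec:three}

\subsection{Block form}
From now on there are $r$ blocks of size $m$. The leading $P$ in $\Psi$ only permutes the rows of the target, so we drop it.

Let $m\le r$. By \cite[Theorem 6.3]{Yos}, $P$ is a Monarch permutation exactly when $a$ is a $0/1$ matrix. Every $0/1$ matrix with all row and column sums $m$ occurs \cite[Proposition 14.1]{Yos}. Write $k\to j$ if $a_{kj}=1$. The $(i,k)$ block of $M=XPYPZ$ is then
\begin{equation}\label{eq:block}
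M_{ik}=\sum_{j:\ k\to j\to i}y_{ijk}\,x_{ij}z_{jk}^\top .
\end{equation}
Here the $x_{ij}$ with $j\to i$ are the columns of $X_i$, the $z_{jk}^\top$ with $k\to j$ are the rows of $Z_k$, and the $y_{ijk}$ are the entries of $Y_j$. Up to a relabeling of the parameters, the problem therefore depends only on $a$.

We may rescale the vectors $x_{ij}$ and $z_{jk}$ and compensate in the $y_{ijk}$. This preserves $M$ and the \emph{path weights}
\[
|y_{ijk}|\,\|x_{ij}\|\,\|z_{jk}\|\le\|w\|^3 .
\]

\subsection{The closedness criterion}

\begin{theorem}\label{thm:closed}
Let $2\le m\le r$ and let $P$ be a Monarch permutation. The image of $\Psi$ is closed if and only if every entry of the matrix square $a^2$ is at most $1$. In that case $\alpha(P)=1$.
\end{theorem}

\begin{proof}
Suppose $a^2$ is a $0/1$ matrix, so each sum \eqref{eq:block} has at most one term. Every $M$ in the image has a factorization with unit vectors $x_{ij},z_{jk}$, and then $|y_{ijk}|=\|M_{ik}\|_F$. Closedness follows by compactness, and the linear rate follows as in Proposition~\ref{prop:two}.

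Conversely, suppose $k_0\to j\to i_0$ and $k_0\to j'\to i_0$ with $j\ne j'$. Since $m\ge2$, there are $k_1\ne k_0$ and $i_1\ne i_0$ with $k_1\to j\to i_1$. Index the coordinates of output block $i$ by the $l$ with $l\to i$, and those of input block $k$ by the $l$ with $k\to l$. Put $x_{il}=e_l$, $z_{lk}=e_l$ and $y_{ilk}=1$, with the exceptions
\begin{gather*}
x_{i_0j'}=e_j+\tau e_{j'},\qquad z_{j'k_0}=e_j+\tau e_{j'},\qquad y_{i_0j'k_0}=-y_{i_0jk_0}=\tau^{-1},\\
y_{i_0lk_1}=y_{i_1lk_0}=0\quad(l\ne j).
\end{gather*}
As $\tau\to0$ the product tends to a matrix $A$ with
\[
A_{i_0k_0}=e_je_{j'}^\top+e_{j'}e_j^\top+\sum_{l\ne j,j'}e_le_l^\top,\quad A_{i_0k_1}=e_je_j^\top,\quad A_{i_1k_0}=e_je_j^\top,\quad A_{i_1k_1}=\sum_le_le_l^\top,
\]
where each sum runs over the middle indices of that block.

Every block row of $A$ has rank $m$. Indeed, for $i\ne i_0$, the vector $e_l$ is a column of $A_{ik}$ for any $k\ne k_0$ with $k\to l$. For $i=i_0$, use $k_0$ if $l\in\{j,j'\}$, and any $k\ne k_1$ with $k\to l$ otherwise. Symmetrically, every block column has rank $m$.

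Suppose $A$ had an exact factorization \eqref{eq:block}. All its $X_i$ and $Z_k$ would be invertible. Define matrices $\pi_i,\pi'_k$ by $\pi_ix_{il}=l\,x_{il}$ and $z_{lk}^\top\pi'_k=l\,z_{lk}^\top$. They have simple spectrum and satisfy $\pi_iA_{ik}=A_{ik}\pi'_k$. The $(j,j)$ entry of this identity for $(i_1,k_1)$ gives $(\pi_{i_1})_{jj}=(\pi'_{k_1})_{jj}=:\beta$. The identities for $(i_0,k_1)$ and $(i_1,k_0)$ then give $\pi_{i_0}e_j=\beta e_j$ and $e_j^\top\pi'_{k_0}=\beta e_j^\top$. Hence
\[
e_{j'}^\top\pi_{i_0}A_{i_0k_0}=e_j^\top\pi'_{k_0}=\beta\,e_{j'}^\top A_{i_0k_0}.
\]
The column space of $A_{i_0k_0}$ is $\pi_{i_0}$-invariant. On it, the eigenvalue $\beta$ has a left eigenvector $e_{j'}^\top$ that annihilates the right eigenvector $e_j$. This is impossible for a simple eigenvalue.
\end{proof}

\begin{example}\label{ex:debruijn}
Let $r\ge m^2$, and take the generalized de Bruijn graph $k\to mk+b \pmod r$, $0\le b<m$. All in-degrees and out-degrees equal $m$. The $m^2$ paths of length two from $k$ end at the distinct residues $m^2k+mb+b'$. So the image is closed and $\alpha(P)=1$.
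\end{example}

\begin{remark}
When the image is not closed, the unpenalized flow has unbounded trajectories. Take $A$ in the closure but outside the image. The polynomial $f_A^0$ has infimum $0$ and finitely many critical values, all positive. By \cite{Loj}, every trajectory that starts below the least critical value is unbounded.
\end{remark}

\section{A general upper bound}\label{sec:upper}

The next statement is a real counterpart of the bounds of \cite{LL,Bur}. We use effective quantifier elimination \cite[Theorem 14.16]{BPR}: a formula with one block of $N$ existential quantifiers and real polynomials of degree at most $d$ is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(N)}$.

\begin{proposition}\label{prop:upper}
There is $D=2^{O(rm^2)}$ such that, for every $P$ and every $A$,
\[
v_\mu(A)-v_0(A)=O(\mu^{1/D})\qquad(\mu\to0).
\]
Moreover, for all sufficiently small $\eps>0$, depending on $A$, some $w$ with $\|w\|\le\eps^{-D}$ satisfies $f_A^0(w)\le v_0(A)+\eps^2$.
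\end{proposition}

\begin{proof}
The function $\varphi(\mu)=v_\mu-v_0$ is semialgebraic and nonnegative. It tends to $0$, as one sees by evaluating $f_A^\mu$ at near-minimizers of $f^0_A$. Its epigraph over $\mu>0$ is defined by $\exists w:\ f_A^\mu(w)\le v_0+y$, with $3rm^2$ quantified variables and degree $6$. So it has a quantifier-free description by polynomials of degree at most $D=2^{O(rm^2)}$.

Each point of the graph lies on the boundary of the epigraph, and is therefore a zero of one of the nonzero polynomials in this description. By semialgebraicity, one such polynomial $Q$ satisfies $Q(\mu,\varphi(\mu))=0$ for all small $\mu>0$. After dividing by a power of $\mu$, we may assume $Q(0,y)\not\equiv0$. Then
\[
\varphi(\mu)^D=O\big(|Q(0,\varphi(\mu))|\big)=O\big(|Q(0,\varphi(\mu))-Q(\mu,\varphi(\mu))|\big)=O(\mu).
\]
A minimizer $w$ of $f_A^\mu$ has $f_A^0(w)\le v_0+\varphi(\mu)$ and $\|w\|^4\le3\|A\|_F^2/\mu$. Taking $\mu$ to be a small constant times $\eps^{2D}$ gives the second claim.
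\end{proof}

\section{A matrix system with $s^3$ squarings}\label{sec:system}

In Sections~\ref{sec:system}--\ref{sec:main}, $O^*(x)$ denotes a scalar or matrix of norm at most $m^{C'}|x|$, where $C'$ is an absolute constant. The notation $|G|$ is entrywise, as are inequalities involving matrices. We write $\ord$ for the order of vanishing at $\tau=0$, with $\ord0=\infty$.

\subsection{Systems and approximate solutions}

\begin{definition}
A \emph{system} of order $h$ is a finite indexed family of $h\times h$ matrices over $\Z[\tau]$, called \emph{members}, whose values at $\tau=0$ are $0/1$ matrices. It comes with three lists.
\begin{itemize}
\item \emph{Templates.} These are members, including $0$ and $I$, in which every nonzero entry has lowest coefficient $1$.
\item \emph{Identities.} These are true equations $G=G_1H_1+G_2H_2$ among members, including $G=GI+0\cdot0$ for every member $G$.
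\item \emph{Dominations} $G\prec T$, where $T$ is a template. They require $G_{pq}=0$ where $T_{pq}=0$, and $\ord G_{pq}>\ord T_{pq}$ elsewhere.
\end{itemize}
\end{definition}

\begin{definition}
Let $0<\eta\le1$ and $\delta>0$. An \emph{$(\eta,\delta)$-solution} assigns a real matrix $\tilde G$ to each member $G$ so that:
\begin{enumerate}[label=(S\arabic*)]
\item $|\tilde G-G(0)|\le\eta$;
\item for each identity, $|\tilde G-\tilde G_1\tilde H_1-\tilde G_2\tilde H_2|\le\eta\big(|\tilde G_1||\tilde H_1|+|\tilde G_2||\tilde H_2|\big)+\delta$;
\item for each template $T$, $|\tilde T_{pq}|\le\delta$ if $T_{pq}=0$, and $\delta\le\eta|\tilde T_{pq}|$ otherwise;
\item for each domination $G\prec T$, $|\tilde G_{pq}|\le\max\{|\tilde T_{pq}|,\delta\}$.
\end{enumerate}
\end{definition}

One may think of $\eta$ as a relative rounding error and of $\delta$ as an underflow threshold. In this section, $x\sim y$ means $x=(1+O^*(\eta))y$.

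We shall impose \emph{relations}, meaning equalities between two sums of products of members, of bounded total length. To impose one, adjoin the partial products and partial sums as members. Compute each of them by one identity, using $0$ and $I$ as fillers, and let both sides end in the same member, the \emph{value} of the relation.

\begin{lemma}\label{lem:words}
Let $h\le m$ and $\eta\le m^{-C_1}$, with $C_1$ a large absolute constant. If $G$ is the value of a relation, then in an $(\eta,\delta)$-solution
\[
\tilde G_{pq}=\sum_{\mathfrak m}(1+O^*(\eta))\,\mathfrak m+O^*(\delta).
\]
Here $\mathfrak m$ runs over the monomials in the expansion of the $(p,q)$ entry of either side, evaluated at the solution, omitting those that use a zero position of a template. If moreover $G$ is a template, $G_{pq}\ne0$, and each side has just one remaining monomial, then these two monomials are related by $\sim$.
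\end{lemma}

\begin{proof}
Condition (S2) says that an identity holds after multiplying each scalar term by a number in $[1-\eta,1+\eta]$ and adding an error of at most $\delta$. All entries are at most $2$ in absolute value. Substituting a bounded number of times gives the formula, and the omitted monomials are $O^*(\delta)$ by (S3). In the last statement, (S3) makes the additive error $O^*(\eta\tilde G_{pq})$, so both monomials are $\sim\tilde G_{pq}$.
\end{proof}

\subsection{The construction}
Let $2\le s\le m/4$ and $h=4s$. Index rows and columns by $0,\dots,h-1$, and put $t=\tau^{2^{s^3}}$. Besides $0$ and $I$, take the following templates:
\begin{gather*}
S=\sum_{p\le h-2}e_pe_{p+1}^\top,\qquad S'=S^\top,\qquad \Theta=tI,\qquad \Omega=\diag(t^p)_p,\qquad W=\tau e_0e_0^\top,\\
T=\sum_{p<2s}\ \sum_{c<4s}t^{(c-2p)^2}e_pe_c^\top,\qquad T'=T^\top,\qquad K=\Theta^2TT',\\
\Pi_1=\sum_{p\le s-2}e_{p+1}e_p^\top,\qquad \Pi_2=e_0e_{s-1}^\top,\qquad \Pi_3=\sum_{d\le s-2}e_{2s-2+d}\,e_d^\top,\qquad \Pi_4=e_{3s-3}\,e_0^\top .
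\end{gather*}
Note that $S'$ and $T'$ are members in their own right, so $\tilde T'$ need not be the transpose of $\tilde T$. The weights in $T$ are a form of Strassen's degeneration. They satisfy
\begin{equation}\label{eq:strassen}
(c-2p)^2+(c-2q)^2=2(p-q)^2+2(c-p-q)^2 .
\end{equation}
Thus for $p,q<2s$, the \emph{central} term $c=p+q$ of $(TT')_{pq}$ dominates every other term by a factor of at least $t^{-2}$. The lowest term of $K_{pq}$ is $t^{2+2(p-q)^2}$.

For $0\le l\le s$ and $0\le p,d<s$, let $\omega_{l,p,d}=\tau^{2^{(ds+p)s+l}}$. Define members
\[
U_l=\sum_{p,d}t^{d^2}\omega_{l,p,d}\;e_pe_{2p+d}^\top,\qquad V_l=\sum_{p,d}t^{d^2}\omega_{l,p,d}\;e_{2p+d}\,e_{p+d}^\top,
\]
and, for $l<s$, $N_l=TV_l-U_lT'$ and $N'_l=U_{l+1}T'-U_lV_l$. Impose the relations
\begin{gather}
S\Theta=\Theta S,\qquad S\Omega=\Theta\Omega S,\qquad \Omega^4TS'=T\Theta\Omega^2SS',\qquad ST'\Omega^4=SS'\Omega^2\Theta T',\label{eq:R1}\\
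K=\Theta^2TT',\label{eq:R2}\\
TV_l=U_lT'+N_l,\qquad U_{l+1}T'=U_lV_l+N'_l\qquad(0\le l<s),\label{eq:R3}\\
U_0=W+\Pi_1U_sS^2+\Pi_2U_s\Pi_3\Theta\Omega^2S,\label{eq:R4}\\
\Pi_2U_s\Pi_4=\Pi_2\Theta T\Pi_4 .\label{eq:R5}
\end{gather}
These relations are true. The last two in \eqref{eq:R1} express $4p+(c+1-2p)^2=(c-2p)^2+2c+1$. Relation \eqref{eq:R4} expresses
\[
\omega_{0,0,0}=\tau,\qquad \omega_{0,p+1,d}=\omega_{s,p,d},\qquad \omega_{0,0,d+1}=\omega_{s,s-1,d},
\]
with the factor $\Theta\Omega^2$ turning $t^{d^2}$ into $t^{(d+1)^2}$. Relation \eqref{eq:R5} expresses $\omega_{s,s-1,s-1}=t$.

Declare the five values of \eqref{eq:R1} and \eqref{eq:R5} to be templates too. Their nonzero entries are powers of $t$. Finally, impose the dominations
\[
U_l\prec T,\qquad V_l\prec T',\qquad N_l\prec K,\qquad N'_l\prec K .
\]
The first two are clear. The matrices $N_l,N'_l$ vanish outside $p,q<2s$. Their central terms are absent unless $p<s$ and $0\le q-p<s$, and in that case they cancel; for $N'_l$ this uses $\omega_{l+1,p,d}=\omega_{l,p,d}^2$. By \eqref{eq:strassen}, every other term has order greater than $\ord K_{pq}$.

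At $\tau=0$ every member is zero or a partial permutation matrix. We have thus defined a system $\mathcal S_s$ of order $4s$, with $O(s)$ members, $O(s)$ identities and $O(1)$ templates.

\subsection{The underflow threshold}

\begin{proposition}\label{prop:system}
If $\eta\le m^{-C_1}$, with $C_1$ a large absolute constant, then every $(\eta,\delta)$-solution of $\mathcal S_s$ satisfies $\delta\le|\tilde W_{00}|^{2^{s^3-1}}$.
\end{proposition}

\begin{proof}
\emph{The templates.} Put $\tilde t=\tilde\Theta_{00}$. By (S1) and (S3), $\delta\le|\tilde t|\le\eta$. The last statement of Lemma~\ref{lem:words}, applied to \eqref{eq:R1}, gives
\[
\tilde\Theta_{p+1,p+1}\sim\tilde\Theta_{pp},\qquad \tilde\Omega_{p+1,p+1}\sim\tilde\Theta_{pp}\tilde\Omega_{pp},\qquad \tilde\Omega_{pp}^4\tilde T_{p,c+1}\sim\tilde T_{pc}\tilde\Theta_{cc}\tilde\Omega_{cc}^2,
\]
the last for $p<2s$, and likewise for $\tilde T'$. By (S1), $\tilde\Omega_{00}$, $\tilde T_{p,2p}$ and $\tilde T'_{2p,p}$ are $\sim1$. Each recurrence has at most $h$ steps, so the relative errors remain $O^*(\eta)$. Therefore
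\[
\tilde\Theta_{pp}\sim\tilde t,\qquad \tilde\Omega_{pp}\sim\tilde t^{\,p},\qquad\text{and, for $p<2s$,}\qquad \tilde T_{pc}\sim\tilde T'_{cp}\sim\tilde t^{\,(c-2p)^2}.
\]
Now apply Lemma~\ref{lem:words} to \eqref{eq:R2}, and absorb the additive error by (S3). For $p,q<2s$ we get $\tilde K_{pq}=O^*(\tilde t^{\,2+2(p-q)^2})$. In particular
\begin{equation}\label{eq:delta}
\delta\le|\tilde K_{0s}|=O^*(\tilde t^{\,2+2s^2}).
\end{equation}

\emph{One squaring.} Put
\[
u_{l,p,d}=|(\tilde U_l)_{p,2p+d}|\,/\,|\tilde t|^{d^2},\qquad v_{l,p,d}=|(\tilde V_l)_{2p+d,p+d}|\,/\,|\tilde t|^{d^2}.
\]
By (S3) and (S4), these are at most $2$. Consider the $(p,p+d)$ entries of \eqref{eq:R3}. The noncentral terms, the entries of $\tilde N_l$ and $\tilde N'_l$, and $\delta$ are all $O^*(\tilde t^{\,2d^2+2})$, by (S4), \eqref{eq:strassen} and \eqref{eq:delta}. Dividing by $|\tilde t|^{2d^2}$ gives
\[
v_{l,p,d}\le2u_{l,p,d}+O^*(\tilde t^{\,2}),\qquad u_{l+1,p,d}\le2u_{l,p,d}\,v_{l,p,d}+O^*(\tilde t^{\,2})\le4u_{l,p,d}^2+O^*(\tilde t^{\,2}).
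\]

\emph{The chain.} The entries $(p+1,2p+2+d)$, $(0,d+1)$ and $(0,0)$ of \eqref{eq:R4} give, respectively,
\[
u_{0,p+1,d}\le2u_{s,p,d}+O^*(\tilde t^{\,2}),\qquad u_{0,0,d+1}\le2u_{s,s-1,d}+O^*(\tilde t^{\,2}),\qquad u_{0,0,0}\le2|\tilde W_{00}| .
\]
The first two use \eqref{eq:delta}, and the third uses (S3) for $W$. Relation \eqref{eq:R5} gives $u_{s,s-1,s-1}\ge|\tilde t|/2$.

Set $\zeta_b=16u_{l,p,d}$ for $b=(ds+p)s+l$ with $l<s$, and set $\zeta_{s^3}=16u_{s,s-1,s-1}$. The estimates above give, uniformly in $b$,
\[
\zeta_{b+1}\le\tfrac12\zeta_b^2+O^*(\tilde t^{\,2})\le\max\{\zeta_b^2,|\tilde t|\},
\]
once $C_1$ is large. Since $|\tilde t|<1$, induction yields $\zeta_{s^3}\le\max\{\zeta_0^{2^{s^3}},|\tilde t|\}$. But $\zeta_{s^3}\ge8|\tilde t|>|\tilde t|$. Hence
\[
\delta\le|\tilde t|\le\zeta_0^{2^{s^3}}\le(32|\tilde W_{00}|)^{2^{s^3}}.
\]
The claim follows because $|\tilde W_{00}|\le\eta\le2^{-10}$.
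\end{proof}

\section{Realizing the system by Monarch blocks}\label{sec:gadget}

\subsection{The gadget}
Let $s=\lfloor m/C_2\rfloor\ge2$, where $C_2$ is a large absolute constant, and let $h=4s$. We construct $m\times m$ matrices $X_i$ indexed by \emph{left vertices}, $m\times m$ matrices $Z_k$ indexed by \emph{right vertices}, and diagonal matrices $D_{ik}$. All depend on $\tau$, and every product $X_iD_{ik}Z_k$ will converge as $\tau\to0$.

Any $D_{ik}$ not specified below is zero. An $X_i$ with fewer than $m$ rows, or a $Z_k$ with fewer than $m$ columns, is padded with zeros. Put $\theta=\tau^\nu$, where $\nu\ge2$ exceeds the order of every nonzero entry of every template of $\mathcal S_s$.

\smallskip\noindent\emph{Main vertices.}
A main left vertex carries a pair $(\sU,\sE)$ and a main right vertex carries a pair $(\sV,\sF)$. Here $\sE,\sF$ are $h\times h$, $\sU$ is a row of three $h\times h$ blocks, and $\sV$ is a column of three such blocks. There are two kinds of main vertices.
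\begin{itemize}
\item For each member $G$ and each $\beta\in\{1,2,3\}$, there are a left vertex $\ell_\beta(G)$ and a right vertex $\rho_\beta(G)$. At $\ell_\beta(G)$, $\sU$ has $I$ in slot $\beta$ and $0$ elsewhere, and $\sE=-G$. At $\rho_\beta(G)$, $\sV$ has $-I$ in slot $\beta$ and $0$ elsewhere, and $\sF=G$. Join $\ell_\beta(G)$ to $\rho_{\beta'}(G)$ for $\beta\ne\beta'$. These six vertices form a hexagon.
\item For each identity $G=G_1H_1+G_2H_2$, there are a left vertex with $\sU=(G_1,G_2,G)$, $\sE=0$, and a right vertex with $\sV=(H_1;H_2;-I)$, $\sF=0$. Join them to each other. Join the left one to $\rho_1(G_1)$, $\rho_2(G_2)$, $\rho_3(G)$, and the right one to $\ell_1(H_1)$, $\ell_2(H_2)$.
\end{itemize}
On each of these \emph{main edges}, $\sF+\sU\sV+\sE=0$. The graph is connected, because of the identities $G=GI+0\cdot0$. We call the blocks $0$ and $\pm I$ written explicitly in this list \emph{structural}.

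\smallskip\noindent\emph{Their matrices.}
Index the columns of every $X_i$ and the rows of every $Z_k$ by $J=J_1\sqcup J_2\sqcup J_3$, where $|J_2|=3h$, $|J_3|=4h+1$ and $|J_1|=m-7h-1$. Append zero rows to $\sU,\sE,\sF$ until they have $|J_1|-2$ rows. With $\one$ denoting an all-ones column, put
\[
\sU^+=\begin{pmatrix}\sU\\ \one^\top\\ 0\end{pmatrix},\quad
\sV^+=\begin{pmatrix}\sV&I&0\end{pmatrix},\quad
\sE^+=\begin{pmatrix}\sE&-\sU&\one\\ 0&-\one^\top&1\\ \one^\top&\one^\top&1\end{pmatrix},\quad
\sF^+=\begin{pmatrix}\sF&0&-\one\\ -\one^\top\sV&0&-1\\ -\one^\top&-\one^\top&-1\end{pmatrix}.
\]
The last two matrices have rows $J_1$ and columns $J_3$, the latter in groups of sizes $h,3h,1$. Let $p_0$ be the first index of $J_1$, and let $p_1,p_2$ be its last two, in this order. Let $q_0$ and $q_2$ be the first and last indices of $J_3$. Direct multiplication shows that $\sF^++\sU^+\sV^++\sE^+=0$ on every main edge. For main vertices and main edges, define
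\[
X_i=\begin{pmatrix}I&\sU^+&\sE^+\\ 0&\theta\one^\top&\theta\one^\top\end{pmatrix},\qquad
Z_k=\begin{pmatrix}\sF^+&\theta\one\\ \sV^+&\theta\one\\ I&0\end{pmatrix},\qquad D_{ik}=\theta^{-1}I .
\]
We denote the extra row of $X_i$ and the extra column of $Z_k$ by $*$. On a main edge,
\begin{equation}\label{eq:mainedge}
X_iD_{ik}Z_k=\begin{pmatrix}0&\one+\sU^+\one\\ \one^\top+\one^\top\sV^+&3h\theta\end{pmatrix}.
\end{equation}
The entries $(*,q_2)$ and $(p_2,*)$ of this matrix equal $1$.

Up to the order of columns, both $X_i$ and $Z_k^\top$ have the form
\[
\begin{pmatrix}I&\sH\\ 0&\theta\one^\top\end{pmatrix}.
\]
The indices of the block $I$ are the \emph{pivots}: $J_1$ on the left and $J_3$ on the right. In both cases, $\sH(0)$ has a column whose entries are all $\pm1$, and each of its columns contains an entry $\pm1$. We describe the next two constructions for main left vertices. They are applied, transposed, to main right vertices as well.

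\smallskip\noindent\emph{Partners.}
Each main left vertex $i$ is joined to a new right vertex $k$, its \emph{partner}, with
\[
Z_k=\begin{pmatrix}-\sH\\ I\end{pmatrix},\qquad D_{ik}=\theta^{-1}I,\qquad\text{so that}\qquad X_iD_{ik}Z_k=\begin{pmatrix}0\\ \one^\top\end{pmatrix}.
\]

\smallskip\noindent\emph{Probes.}
We \emph{test} certain $h\times h$ blocks against templates. Structural blocks $0$ and $\pm I$ are tested against $0$ and $I$, respectively. The block $\sE=-G$ of $\ell_1(G)$ is tested against a template $T$ whenever $G=T$ or $G\prec T$.

Fix a template $T$ and one of the $4h$ column positions $c$ of $(\sU,\sE)$, say column $q$ of its block. Define a vector $\sigma$ indexed by the pivots. On the first $h$ pivots, put $\sigma_p=1$ if $T_{pq}=0$, and $\sigma_p=\tau^{\nu-\ord T_{pq}}$ otherwise. On the other pivots, put $\sigma_p=0$. The \emph{probe} $(T,c)$ is a new right vertex $k$ with
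\[
Z_k=\begin{pmatrix}\one e_c^\top&\sigma\\ I&0\end{pmatrix}.
\]
Its columns are indexed by the nonpivots and by $*$. Join it to every main left vertex $i$ whose block containing column $c$ is tested against $T$. On this edge, $D_{ik}$ has entry $1/\theta$ at $c$, entry $-\sH_{pc}/\theta$ at each pivot $p$, and zero elsewhere. Then
\begin{equation}\label{eq:probe}
X_iD_{ik}Z_k=\begin{pmatrix}0&-(\sH_{pc}\sigma_p/\theta)_p\\ e_c^\top&0\end{pmatrix},
\end{equation}
and each $\sH_{pc}\sigma_p/\theta$ tends to $0$ or $\pm1$. Probes are shared between vertices, so there are only $O(s)$ of them.

\smallskip\noindent\emph{Anchors.}
Add left vertices $0,1$ and right vertices $0,1$, all carrying the $m\times m$ identity. Put $D_{i0}=D_{0k}=I$ for all $i,k$, and $D_{11}=\Lambda:=\diag(1,\dots,m)$.

\smallskip
Each side has $O(s)$ vertices. We choose $C_2$ so that each side has at most $\lfloor m/2\rfloor$ vertices and $7h+1\le\lfloor m/2\rfloor$. All the limits
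\[
A_{ik}=\lim_{\tau\to0}X_iD_{ik}Z_k
\]
exist and have integer entries in $[-m,m]$. Every column of every $X_i(0)$, and every row of every $Z_k(0)$, is a nonzero integer vector.

\subsection{Analysis of an arbitrary approximation}
Let $\tilde X_i,\tilde Z_k$ be any real $m\times m$ matrices, and $\tilde D_{ik}$ any real diagonal matrices, such that
\[
\|\tilde M_{ik}-A_{ik}\|_F\le\eps\quad\text{for all $i,k$},\qquad\text{where }\tilde M_{ik}=\tilde X_i\tilde D_{ik}\tilde Z_k .
\]
We assume $0<\eps\le m^{-C}$, with $C$ a sufficiently large absolute constant. Let $\varrho$ be the largest path weight. No bound on $\varrho$ is assumed. From here on, $x\sim y$ means $x=(1+O^*(\eps))y$.

\begin{lemma}\label{lem:pin}
After one common permutation of $J$ and a rescaling,
\[
\tilde X_i=X_i(0)+O^*(\eps),\qquad \tilde Z_k=Z_k(0)+O^*(\eps),\qquad |\tilde D_{ik}|\le4\varrho\qquad\text{for all $i,k$.}
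\]
\end{lemma}

\begin{proof}
The four blocks between anchors are invertible, so their factors are too. The matrix $\tilde M_{00}\tilde M_{10}^{-1}\tilde M_{11}\tilde M_{01}^{-1}$ equals $\Lambda+O^*(\eps)$. It also equals $\tilde X_0\Delta\tilde X_0^{-1}$ for a diagonal $\Delta$. By Gershgorin's theorem, it has exactly one eigenvalue within $O^*(\eps)$ of each $j\in\{1,\dots,m\}$. A corresponding unit eigenvector $x$ satisfies $(\Lambda-jI)x=O^*(\eps)$, so $x=\pm e_j+O^*(\eps)$. After permuting and rescaling, we therefore have $\tilde X_0=I+O^*(\eps)$.

It follows that $\tilde D_{0k}\tilde Z_k=Z_k(0)+O^*(\eps)$. The right side has no zero row, so $\tilde D_{0k}$ is invertible and can be absorbed into $\tilde Z_k$ by rescaling. Now $\tilde Z_0=I+O^*(\eps)$, and we absorb $\tilde D_{i0}$ into $\tilde X_i$ in the same way. The columns of $\tilde X_i$ and the rows of $\tilde Z_k$ then have norm at least $1/2$, which gives the last bound.
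\end{proof}

Next we pass to a \emph{normal form}. Discard the rows of each $\tilde X_i$ and the columns of each $\tilde Z_k$ that pad it to size $m\times m$. Multiply each main $\tilde X_i$ on the left by a matrix $I+O^*(\eps)$ so that it becomes exactly
\[
\begin{pmatrix}I&\tilde\sH\\ 0&\xi^\top\end{pmatrix},\qquad\text{where }\tilde\sH=\sH(0)+O^*(\eps),\quad \xi=O^*(\eps).
\]
Multiply the partners and probes of these vertices on the right by matrices $I+O^*(\eps)$, so that their lower blocks become exactly $I$ and $(I\ \ 0)$. Do the same, transposed, on the other side. The $\tilde D_{ik}$ do not change. Since $A_{ik}=O^*(1)$, we still have $\tilde M_{ik}=A_{ik}+O^*(\eps)$. When an edge is fixed, we write $y_j$ for the diagonal entries of its $\tilde D_{ik}$, and $\bar y=\max_j|y_j|$.

\begin{lemma}[A common scale]\label{lem:scale}
There is $\vartheta\ne0$ such that $\xi_c\sim\vartheta$ for every main vertex and every nonpivot $c$, and $y_j\sim1/\vartheta$ for every main edge and every $j\in J$. In particular, $\delta:=|\vartheta|\ge1/(8\varrho)$.
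\end{lemma}

\begin{proof}
Consider the edge from a main left vertex $i$ to its partner. Row $*$ gives $\xi_cy_c\sim1$, so $\bar y\ge1$. Entry $(p,c)$ then gives $\sH_{pc}(0)(y_c-y_p)=O^*(\eps\bar y)$. The entries $\pm1$ of $\sH(0)$ connect all its rows and columns. So any two $y_j$ differ by $O^*(\eps\bar y)$, and hence are related by $\sim$. Thus all $\xi_c$ are $\sim\vartheta_i$ for a single $\vartheta_i\ne0$. Main right vertices are treated symmetrically.

Now consider a main edge $(i,k)$. Entry $(*,q_2)$ of \eqref{eq:mainedge} gives
\begin{equation}\label{eq:star}
\sum_{c\in J_2\cup J_3}\xi_c\,y_c\,(\tilde Z_k)_{cq_2}\sim1,
\end{equation}
so again $\bar y\ge1$. For $p\in J_1$ and $q\in J_3$, entry $(p,q)$ gives
\[
y_p\sF^+_{pq}(0)+\sum_{c\in J_2}\sU^+_{pc}(0)\,y_c\,\sV^+_{cq}(0)+\sE^+_{pq}(0)\,y_q=O^*(\eps\bar y).
\]
In row $p_2$ the left side is $y_q-y_{p_2}$. In column $q_2$ it is $y_{q_2}-y_p$. In row $p_1$, at the column $q$ where the block $I$ of $\sV^+$ has $e_c$, it is $y_c-y_q$. These differences connect all of $J$. So all $y_j$ are $\sim y$ for a single number $y$.

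In \eqref{eq:star}, $(\tilde Z_k)_{cq_2}$ equals $1$ for $c=q_2$ and is $O^*(\eps)$ otherwise. Hence $\vartheta_iy\sim1$. Entry $(p_2,*)$ gives $\vartheta_ky\sim1$ in the same way. The graph of main edges is connected and has at most $m$ vertices, so all the $\vartheta_i$ and $\vartheta_k$ are related by $\sim$. The last claim follows from Lemma~\ref{lem:pin}.
\end{proof}

For a member $G$, define $\tilde G$ to be minus the block $\tilde\sE$ at the vertex $\ell_1(G)$.

\begin{proposition}\label{prop:gadget}
The matrices $\tilde G$ form an $(\eta,\delta)$-solution of $\mathcal S_s$, with $\eta=O^*(\eps)$ and with $\delta$ as in Lemma~\ref{lem:scale}. Moreover, wherever a main vertex carries a nonstructural copy of $\pm G$, the corresponding block of the normal form has entries
\begin{equation}\label{eq:copy}
\pm(1+O^*(\eps))\,\tilde G_{pq}+O^*(\eps\delta).
\end{equation}
\end{proposition}

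\begin{proof}
Condition (S1) follows from Lemma~\ref{lem:pin}.

Consider an edge to a probe $(T,c)$, and let $\gamma=\lim_{\tau\to0}\sH_{pc}\sigma_p/\theta$. In the normal form, the entries $(p,c)$, $(p,*)$ and $(*,c)$ of \eqref{eq:probe} read
\[
(1+O^*(\eps))\,y_p+\tilde\sH_{pc}\,y_c=O^*(\eps),\qquad y_p\tilde\sigma_p=-\gamma+O^*(\eps),\qquad \xi_cy_c\sim1 .
\]
Multiply the first by $\tilde\sigma_p=O(1)$, substitute the second, and divide by $y_c\sim1/\vartheta$. This gives
\[
\tilde\sH_{pc}\,\tilde\sigma_p=\vartheta\,(\gamma+O^*(\eps)).
\]
If $T_{pq}=0$, then $\tilde\sigma_p\sim1$ and $\gamma=0$, so the tested entry is $O^*(\eps\delta)$. This applies in particular to every zero position of a structural block, on either side. If $T_{pq}\ne0$, then $\tilde\sigma_p=O^*(\eps)$. The same probe is joined to $\ell_1(T)$ and to $\ell_1(G)$ for each $G\prec T$, and these edges give
\[
|\tilde T_{pq}\tilde\sigma_p|\sim\delta,\qquad \tilde G_{pq}\tilde\sigma_p=O^*(\eps\delta).
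\]
So both $\delta$ and $\tilde G_{pq}$ are $O^*(\eps\tilde T_{pq})$. This proves (S3) and (S4).

Now take a main edge and an entry $(p,q)$ in the first $h$ rows and columns. The normal form gives
\[
y_p\tilde\sF_{pq}+\sum_{c\in J_2}\tilde\sU_{pc}\,y_c\,\tilde\sV_{cq}+\tilde\sE_{pq}\,y_q=O^*(\eps).
\]
Multiply by $\vartheta$ and use Lemma~\ref{lem:scale}. We find that $\tilde\sF+\tilde\sU\tilde\sV+\tilde\sE=0$ holds up to a factor $1+O^*(\eps)$ on each scalar term and an additive error $O^*(\eps\delta)$. Within the same errors, each structural block may be replaced by its exact value.

Unless the edge joins the two vertices of an identity, only two terms remain, and they compare two copies of one member. Every copy of $G$ is reached from $\ell_1(G)$ along at most four such edges. This proves \eqref{eq:copy}. Substituting \eqref{eq:copy} into the equation of the edge that joins the two vertices of an identity gives (S2).
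\end{proof}

\section{The lower bound}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, let $r$ be a positive multiple of $m$, and put $\kappa=2^{crm^2}$. There are a Monarch permutation $P$ and a matrix $A$ with integer entries in $[-m,m]$ such that $A$ lies in the closure of the image of $\Psi$ and, for all $w$ and all $0<\eps\le m^{-C}$,
\[
\|A-\Psi(w)\|_F\le\eps\quad\Longrightarrow\quad\|w\|\ge\eps^{-\kappa}.
\]
If $r=m$, such a target exists for every Monarch permutation.
\end{theorem}

By Proposition~\ref{prop:upper}, $\kappa$ is optimal up to the value of $c$.

\begin{proof}
Let $g=r/m$. We place $g$ copies of the gadget in series. For $r=m$ there is one copy, and the links below are not needed.

\emph{The permutation.} Split the $r$ block indices into sets $\Gamma_u$, $u\in\Z/2g$, whose sizes alternate between $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For $k\in\Gamma_u$, let $k\to j$ exactly when $j\in\Gamma_u\cup\Gamma_{u+1}$. This defines a $0/1$ matrix with all row and column sums $m$, and we take any $P$ with this transfer matrix. For $g=1$ it is the all-ones matrix, which is the transfer matrix of every Monarch permutation.

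\emph{The copies.} Let $0\le u<g$. For $i\in\Gamma_{u+1}$ and $k\in\Gamma_u$, the sum \eqref{eq:block} runs over the $m$ indices in $\Gamma_u\cup\Gamma_{u+1}$. So $M_{ik}=X_iD_{ik}Z_k$, with $D_{ik}$ an arbitrary diagonal matrix. Place copy $u$ of the gadget here, with left vertices in $\Gamma_{u+1}$ and right vertices in $\Gamma_u$. Different copies use disjoint parameters. Copy $u$ is taken at the value $\tau_u$ of its variable, where $\tau_0=\tau$, $\theta_u=\tau_u^\nu$ and $\tau_{u+1}=\theta_u$.

Choose two distinct elements $j_u,j'_u$ in each $\Gamma_u$. Label the middle indices of copy $u$ by a bijection $\iota_u:\Gamma_u\cup\Gamma_{u+1}\to J$ with
\[
\iota_u(j_u)=p_0,\qquad \iota_u(j'_u)=q_2,\qquad \iota_u(j_{u+1})=q_0,\qquad \iota_u(j'_{u+1})=p_2,
\]
which sends the rest of $\Gamma_{u+1}$ into $J_1$. This is possible because $|J_1|\ge\lceil m/2\rceil$.

\emph{The links.} Let $1\le u<g$. For a left vertex of copy $u-1$ and a right vertex of copy $u$, the sum \eqref{eq:block} runs over $\Gamma_u$. We use two such blocks. The first joins the left anchor $0$ of copy $u-1$ to the right anchor $0$ of copy $u$, with all middle entries $1$. It equals
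\begin{equation}\label{eq:link1}
\sum_{j\in\Gamma_u}e_{\iota_{u-1}(j)}\,e_{\iota_u(j)}^\top .
\end{equation}
The second joins the left vertex of some identity in copy $u-1$ to $\rho_1(W)$ in copy $u$. Its middle entries are $1/\theta_{u-1}$ at $j_u$ and $j'_u$, and zero elsewhere. Since $\sE=0$ at the first vertex and $\sF=W$ at the second, this block is
\begin{equation}\label{eq:link2}
\frac{(e_{p_2}+\theta_{u-1}e_*)(\tau_ue_{q_0}-e_{q_2}+\theta_ue_*)^\top+e_{p_2}e_{q_2}^\top}{\theta_{u-1}}\ \longrightarrow\ e_{p_2}e_{q_0}^\top-e_*e_{q_2}^\top\qquad(\tau\to0).
\end{equation}
Set all remaining parameters to zero. The whole product converges as $\tau\to0$, and we let $A$ be its limit. It has integer entries in $[-m,m]$.

\emph{The estimate in one copy.} Suppose $\|A-\Psi(w)\|_F\le\eps$. Apply Section~\ref{sec:gadget} to each copy. In copy $u$, Lemma~\ref{lem:pin} produces a labeling $\tilde\iota_u$ of the middle indices by $J$, and Proposition~\ref{prop:gadget} produces an $(\eta,\delta_u)$-solution. For $C$ large, $\eta\le\min\{m^{-C_1},\eps^{1/2}\}$. Let $b_u$ be the value of $|\tilde W_{00}|$ in copy $u$. Lemma~\ref{lem:scale} and Proposition~\ref{prop:system} give
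\begin{equation}\label{eq:onecopy}
\frac1{8\|w\|^3}\le\delta_u\le b_u^{\,2^{s^3-1}},\qquad b_u\le\eps^{1/2}.
\end{equation}

\emph{The estimate across a link.} The anchors carry matrices $I+O^*(\eps)$. Multiplying the first link by their inverses shows that \eqref{eq:link1} is within $O^*(\eps)$ of a matrix supported on the pairs $(\tilde\iota_{u-1}(j),\tilde\iota_u(j))$, $j\in\Gamma_u$. These pairs must therefore include all the pairs $(\iota_{u-1}(j),\iota_u(j))$. Both sets have $|\Gamma_u|$ elements, so they coincide.

Now write the second link using the normal forms of its two vertices. Let $y$ be the middle entry of the term labeled $(q_0,p_0)$. Every other term has a pivot as its left label, and so affects only that pivot's row. The term with left label $p_2$ has right label $q_2$, which is also a pivot, so it affects only the entry $(p_2,q_2)$. Consequently the entries $(*,q_2)$ and $(p_2,q_0)$ come from the term $(q_0,p_0)$ alone. Comparing them with \eqref{eq:link2} gives
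\[
|y|\,\delta_{u-1}\sim1,\qquad y\,\tilde\sF_{00}\sim1,
\]
where $\tilde\sF$ belongs to $\rho_1(W)$ in copy $u$. By \eqref{eq:copy} and (S3), $|\tilde\sF_{00}|\sim b_u$. Hence $b_u\le2\delta_{u-1}\le\delta_{u-1}^{1/2}$. None of the implied constants depends on $u$ or $g$.

Combining this with \eqref{eq:onecopy}, we get $\delta_0\le\eps^{2^{s^3-2}}$ and $\delta_u\le\delta_{u-1}^{2^{s^3-2}}$. Therefore
\[
8\|w\|^3\ge\eps^{-2^{g(s^3-2)}}.
\]
Since $\eps\le1/8$, this implies $\|w\|\ge\eps^{-2^{g(s^3-2)-2}}$. Finally, $s=\lfloor m/C_2\rfloor$, so $g(s^3-2)-2\ge c\,gm^3=c\,rm^2$ for all $m\ge m_0$ and a suitable absolute $c>0$.
\end{proof}

\section{Implications for Tikhonov regularization and the gradient flow}\label{sec:impl}

In this section $m,r,P,A,\kappa$ are as in Theorem~\ref{thm:main}. Thus $v_0(A)=0$. Letting $\eps\to0$ in the theorem shows that $A$ is not in the image of $\Psi$.

\begin{corollary}\label{cor:rate}
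For every $\mu>0$,
\[
v_\mu(A)-v_0(A)\ge\min\Big\{m^{-2C},\ \tfrac13\,\mu^{1/(2\kappa+1)}\Big\}.
\]
Hence $\alpha(P)=2^{-\Theta(rm^2)}$. In particular, for $r=m\ge m_0$, every Monarch permutation has $\alpha(P)=2^{-\Theta(m^3)}$. If $r\ge m^2$, some other Monarch permutation for the same partition has exponent $1$.
\end{corollary}

\begin{proof}
Let $\eps=\|A-\Psi(w)\|_F>0$. If $\eps>m^{-C}$, then $f_A^\mu(w)\ge m^{-2C}$. Otherwise
\[
f_A^\mu(w)\ge\eps^2+\tfrac13\mu\|w\|^4\ge\eps^2+\tfrac13\mu\,\eps^{-4\kappa}.
\]
Either $\eps^2\ge\mu^{1/(2\kappa+1)}$ or $\mu\eps^{-4\kappa}\ge\mu^{1/(2\kappa+1)}$, which proves the inequality. The remaining claims follow from Proposition~\ref{prop:upper} and Example~\ref{ex:debruijn}.
\end{proof}

\begin{corollary}\label{cor:flow}
\hfill
\begin{enumerate}[label=(\alph*)]
\item For every $\mu\ge0$, every solution of $\dot w=-\nabla f_A^\mu(w)$ and every $t>0$,
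\[
\|A-\Psi(w(t))\|_F\ge\min\Big\{m^{-C},\ \Big(\|w(0)\|+\sqrt{t\,f_A^\mu(w(0))}\Big)^{-1/\kappa}\Big\}.
\]
\item Let $\gamma\ge1$ and $\|A'-A\|_F\le m^{-C}/(\gamma+1)$. Every $w$ with $\|A'-\Psi(w)\|_F\le\gamma\,v_0(A')^{1/2}$ has $\|w\|\ge m^{C\kappa}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Along the flow, $\int_0^t\|\dot w\|^2\le f_A^\mu(w(0))$. By Cauchy--Schwarz, $\|w(t)-w(0)\|^2\le t\,f_A^\mu(w(0))$. Theorem~\ref{thm:main} now gives (a). In (b), $v_0(A')^{1/2}\le\|A'-A\|_F$, so $\|A-\Psi(w)\|_F\le m^{-C}$, and the theorem applies again.
\end{proof}

By (a), for a fixed penalty and a starting point of norm polynomial in $rm$, the flow needs time doubly exponential in $rm^2$ to reach error $m^{-C}$. By (b), doubly exponential weights cannot be avoided by discarding a null set of targets. Theorem~\ref{thm:main} mentions neither a penalty nor an algorithm, so changing the penalty or the method does not reduce the weights required.

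The consistency theorem of \cite{Yos} thus improves to a linear rate for two factors. For three factors, in the range we treat, the worst-case rate has the same form as for an arbitrary cubic map with as many parameters. The gauge dimension $\sum a_{ij}^2$ does not detect this: for $r\ge m^2$, both extremes occur among its minimizers.

We leave three questions open.
\begin{enumerate}[label=(\arabic*)]
\item Does the exponent $2^{-\Theta(rm^2)}$ persist for $r<m$, where the transfer matrix has entries larger than $1$?
\item What happens with four or more factors? Extra factors may represent our target exactly, so Theorem~\ref{thm:main} does not carry over automatically.
\item How large are near-optimal factors for a Gaussian target?
\end{enumerate}

\end{document}
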